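# A Short Proof of Almost Global Convergence for the Safety Velocity Cone Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Smaili and Berkane on the smoothed safety velocity cone controller with a proportional nominal law. The free space lies in $\mathbb R^n$, $n\ge2$, has a $C^2$ boundary with unique nearest points in the avoidance layer, and satisfies a curvature condition at the undesired equilibria. The theorem states that these equilibria are unstable, and that the goal is locally exponentially stable and almost globally asymptotically stable. We show, by one use of the mean value theorem, that near an undesired equilibrium the robot moves away from the line joining that equilibrium to the goal. Hence exactly one nonconstant orbit of the safe set converges to each undesired equilibrium. The proof needs neither a linearization of the closed loop nor the stable manifold theorem.

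## I. Introduction

### A. Motivation and Prior Works

A continuous feedback that steers a robot around obstacles usually creates equilibria other than the goal. This difficulty is familiar from artificial potential fields [1]. Navigation functions [2] make such equilibria saddles, so that almost every trajectory reaches the goal. Arslan and Koditschek [3] obtained a similar guarantee from local sensing, under a curvature condition on the obstacles.

Berkane [4] introduced safety velocity cones (SVCs), which remove from the nominal velocity its component towards the nearest obstacle, together with a continuous version of that law. Smaili and Berkane [5, Theorem 3] established almost global asymptotic stability for the continuous version under the curvature condition of [3]. Their proof computes a Jacobian of the feedback at each undesired equilibrium, using symmetry and kernel properties of the derivative of the metric projection. It then applies Lyapunov's indirect method and the stable manifold theorem. Later papers treat different closed loops under weaker curvature conditions: second-order dynamics in [6], and a differentiable penalty-based law in [7]. We do not address those systems.

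The closest antecedent of our argument is in [4]. For spherical obstacles and the discontinuous law, instability is shown there by proving that the distance to the equilibrium grows along the obstacle boundary. A one-obstacle example there also displays a half-line as the stable set. Half-lines behind the obstacles play a similar role for another controller in [8]. Detecting instability through an increasing function is Chetaev's classical idea [9, Chap. 4].

### B. Contributions of the Paper

We work under the hypotheses of [5], recalled below as Assumptions 1–3, with $n\ge2$.

1. We prove [5, Theorem 3] in full. The curvature condition enters through a single identity for the distance to a line (Lemma 2), which replaces both the Jacobian computation and the stable manifold theorem.
2. The same identity shows that the undesired equilibria are isolated, and that the basin of each consists of the equilibrium and one orbit.

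No result of [5] is assumed. We use only basic facts on differential equations and three standard properties of nearest points, stated in Section II.

### C. Organization of the Paper

Section II gives the setting. Section III recalls the controller and establishes its regularity, safety and descent properties. Section IV proves the main theorem. Section V works out an example, and Section VI concludes.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf d_{\mathcal A}$ for the distance to a set $\mathcal A$, and $\complement\mathcal A$ for its complement. The Jacobian matrix of a map $F$ is $\mathbf J_F$, and $a_+:=\max(a,0)$. For square matrices, $A\prec B$ means that $v^\top Av<v^\top Bv$ for all $v\neq0$.

## II. Problem Formulation

Let $n\ge2$, and let the free space $\mathcal X\subset\mathbb R^n$ be closed, possibly unbounded. Its oriented distance function is $b:=\mathbf d_{\complement\mathcal X}-\mathbf d_{\mathcal X}$.

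**Assumption 1.** There is $h>0$ such that each $x\in\mathcal X$ with $b(x)<h$ has a unique nearest point $\mathbf P(x)$ in $\partial\mathcal X$.

**Assumption 2.** The set $\mathcal X$ is of class $C^2$. In particular, $\partial\mathcal X$ is a $C^2$ hypersurface.

Assumption 1 is the form in which [5] uses positive reach. Assumption 2 covers all the classes $C^{2,l}$, $0\le l\le1$, allowed there.

On the open set $\mathcal N:=\{0<b<h\}$, define the unit vector
$$\eta(x):=\frac{x-\mathbf P(x)}{b(x)}.$$
The function $b$ is 1-Lipschitz on $\mathcal X$, and the following standard facts hold.

- **(P1)** The map $\mathbf P$ is $C^1$ on $\mathcal N$ ([10]; see [11, Theorem 2]), and $\nabla b=\eta$ there [12, Theorem 4.8].
- **(P2)** For $x\in\mathcal N$ and all sufficiently small $|\tau|$, one has $\mathbf P(x+\tau\eta(x))=\mathbf P(x)$ [11, Lemmas 1 and 3].
- **(P3)** If $x,x'\in\mathcal N$ and $b(x),b(x')\le r<h$, then $\|\mathbf P(x)-\mathbf P(x')\|\le\frac{h}{h-r}\|x-x'\|$. This is [12, Theorem 4.8(8)] applied to the closure of $\complement\mathcal X$.

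Fix $0<\epsilon<\epsilon'\le h$. The robot obeys $\dot x=\kappa(x)$ and must stay in the practical free space
$$\mathcal X_\epsilon:=\{x: b(x)\ge\epsilon\}.$$
The goal $x_d$ lies in the interior of $\mathcal X_\epsilon$, so $b(x_d)>\epsilon$. **We place the origin at the goal, so that $x_d=0$.**

Stability is understood relative to $\mathcal X_\epsilon$. The goal is *almost globally asymptotically stable* (AGAS) if it is stable and attracts all initial conditions in $\mathcal X_\epsilon$ outside a set of Lebesgue measure zero.

## III. Distance-Based Controller

### A. The Feedback Law

Let $k>0$, and set
$$\phi(x):=\min\Big(1,\frac{(\epsilon'-b(x))_+}{\epsilon'-\epsilon}\Big),\qquad s(x):=x^\top\eta(x).$$
The controller of [4], [5] uses the nominal velocity $-kx$ unless $b\le\epsilon'$ and $s\ge0$. In that case it uses $(\mathbf I_n-\phi\,\eta\eta^\top)(-kx)$. Both cases are given by
$$\dot x=\kappa(x)=k\big[-x+\phi(x)\,s(x)_+\,\eta(x)\big].\tag{1}$$
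Any product containing $\phi$ is read as zero where $b\ge\epsilon'$.

**Lemma 1.** *Under Assumptions 1 and 2, $\kappa$ is locally Lipschitz on $\{b>0\}$.*

*Proof.* Put $g:=s_+\eta$, and let $K\subset\{b>0\}$ be compact. Since $b$ is bounded away from zero on $K$, there is a constant $C$ such that, on $K\cap\mathcal N$,
$$\|g(x)\|\le C,\qquad \|g(x)-g(x')\|\le C\big(\|x-x'\|+\|\mathbf P(x)-\mathbf P(x')\|\big).$$
Take $x,x'\in K$ with $b(x')\le b(x)$. We may assume $b(x')<\epsilon'$, since otherwise $\phi g$ vanishes at both points. Write
$$(\phi g)(x)-(\phi g)(x')=\big(\phi(x)-\phi(x')\big)g(x')+\phi(x)\big(g(x)-g(x')\big).$$
The function $\phi$ is Lipschitz with values in $[0,1]$, and the last term is absent if $b(x)\ge\epsilon'$. If $b(x)<\epsilon'$, then $\phi(x)\le(h-b(x))/(\epsilon'-\epsilon)$, and (P3) gives
$$\phi(x)\,\|\mathbf P(x)-\mathbf P(x')\|\le\frac{h}{\epsilon'-\epsilon}\,\|x-x'\|.$$
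Hence $\phi g$ is Lipschitz on $K$. ∎

Solutions of (1) in $\{b>0\}$ are therefore unique, both forwards and backwards in time.

### B. Safety and Stability Analysis

The field $\kappa$ vanishes at the goal and on the set of *undesired equilibria*
$$\mathcal E:=\{x:\ b(x)=\epsilon,\ \ x=\lambda\eta(x)\text{ for some }\lambda>0\}.$$
The next result is the usual descent argument, as in [4], [5].

**Theorem 1.** *Under Assumptions 1 and 2, every solution of (1) starting in $\mathcal X_\epsilon$ exists for all $t\ge0$ and stays in $\mathcal X_\epsilon$. Its $\omega$-limit set is a nonempty connected subset of $\mathcal E\cup\{0\}$. The goal is locally exponentially stable.*

*Proof.* Where $0<b\le\epsilon$, we have $\phi=1$ and $\dot b=k(s_+-s)\ge0$. So a solution cannot leave $\mathcal X_\epsilon$. Since $s_+\le\|x\|$,
$$\frac{d}{dt}\frac{\|x\|^2}{2}=-k\big(\|x\|^2-\phi\,s_+^2\big)\le-k(1-\phi)\|x\|^2\le0.\tag{2}$$
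The solution thus stays in a compact subset of $\mathcal X_\epsilon$. It therefore exists for all $t\ge0$, and its $\omega$-limit set is nonempty and connected [13, Chap. 6].

In $\mathcal X_\epsilon$, the derivative in (2) vanishes only if $x=0$, or if $\phi=1$ and $s=\|x\|>0$. The second case means $x\in\mathcal E$. By LaSalle's principle [9, Theorem 4.4], the limit set lies in $\mathcal E\cup\{0\}$.

Finally, $b(0)>\epsilon$, so $\phi\le\phi_0<1$ on a small ball around $0$. For solutions starting in that ball, (2) gives $\|x(t)\|\le e^{-k(1-\phi_0)t}\|x(0)\|$. ∎

## IV. Worlds with Sufficiently Curved Obstacles

### A. Curvature of the Obstacle Set

We now impose the curvature condition of [3], [5].

**Assumption 3.** For every $\bar x\in\mathcal E$,
$$\mathbf J_{\mathbf P}(\bar x)\prec\frac{\|\mathbf P(\bar x)\|}{\epsilon+\|\mathbf P(\bar x)\|}\,\mathbf I_n .$$

The following lemma says that this condition makes the line through the goal and $\bar x$ repel the robot near $\bar x$.

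**Lemma 2.** *Let Assumptions 1–3 hold, and let $\bar x\in\mathcal E$. Let $L:=\mathbb R\bar x$, and let $y=y(x)$ be the component of $x$ orthogonal to $L$. There is an open ball $\mathcal B\subset\mathcal N$ centered at $\bar x$ such that $\mathbf P$ is constant on $\mathcal B\cap L$ and*
$$\frac{d}{dt}\frac{\|y\|^2}{2}=y^\top\kappa(x)>0\qquad\text{for all }x\in\mathcal B\setminus L.\tag{3}$$

*Proof.* On $\mathcal N$, write (1) as
$$\kappa(x)=k\big[(\alpha(x)-1)\,x-\alpha(x)\,\mathbf P(x)\big],$$
where $\alpha:=\phi\,s_+/b$ is continuous.

Let $\bar x=\lambda\bar\eta$, with $\bar\eta:=\eta(\bar x)$. Then $\bar p:=\mathbf P(\bar x)=(\lambda-\epsilon)\bar\eta$ lies on $L$. Since $\|\bar p\|\ge b(0)>\epsilon$ and $\lambda>0$, we have $\|\bar p\|=\lambda-\epsilon$. Also $\alpha(\bar x)=\lambda/\epsilon$. After multiplication by $\lambda/\epsilon$, Assumption 3 says exactly that
$$M(x,\xi):=(\alpha(x)-1)\,\mathbf I_n-\alpha(x)\,\mathbf J_{\mathbf P}(\xi)\succ0\qquad\text{at }x=\xi=\bar x.$$
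By (P1) and (P2), we can choose $\mathcal B$ so small that $M(x,\xi)\succ0$ for all $x,\xi\in\mathcal B$, and $\mathbf P=\bar p$ on $\mathcal B\cap L$.

Let $x\in\mathcal B\setminus L$. Its orthogonal projection $x-y$ lies in $\mathcal B\cap L$, so $y^\top\mathbf P(x-y)=y^\top\bar p=0$. Apply the mean value theorem to the scalar function $\theta\mapsto y^\top\mathbf P(x-y+\theta y)$ on $[0,1]$. It gives a point $\xi\in\mathcal B$ with
$$y^\top\mathbf P(x)=y^\top\mathbf J_{\mathbf P}(\xi)\,y .$$
Since $y^\top x=\|y\|^2$, we obtain
$$y^\top\kappa(x)=k\,y^\top M(x,\xi)\,y>0.\qquad∎$$

### B. Almost Global Asymptotic Stability

Items 1 and 2 below are [5, Theorem 3]. Item 3 is a by-product of the proof.

**Theorem 2.** *Let $n\ge2$, let Assumptions 1–3 hold, and consider the closed loop (1) on $\mathcal X_\epsilon$. Then:*

1. *every undesired equilibrium $\bar x\in\mathcal E$ is unstable;*
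2. *the goal is locally exponentially stable and AGAS;*
3. *the points of $\mathcal E$ are isolated, and the basin of each consists of that point and the part in $\mathcal X_\epsilon$ of a single nonconstant orbit.*

*Proof.* Fix $\bar x=\lambda\bar\eta\in\mathcal E$. Take $L$ and $\mathcal B$ from Lemma 2, and let $\rho$ be the radius of $\mathcal B$.

*Motion on the line.* Since $\mathbf P$ is constant on $\mathcal B\cap L$, at $x=\bar x+\tau\bar\eta$ with $|\tau|<\rho$ we have
$$b(x)=\epsilon+\tau,\qquad\eta(x)=\bar\eta,\qquad\kappa(x)=-k(1-\phi(x))\,x.\tag{4}$$
Hence $\mathcal B\cap L\cap\mathcal X_\epsilon$ consists of $\bar x$ and the segment $\sigma:=\{\bar x+\tau\bar\eta:0<\tau<\rho\}$. On $\sigma$, the field is nonzero and points along $L$ towards $\bar x$. So $\sigma$ is part of one orbit $\Gamma_{\bar x}$, which converges to $\bar x$.

*Every solution converges.* By (3) and (4), $\bar x$ is the only zero of $\kappa$ in $\mathcal B\cap\mathcal X_\epsilon$. Thus $\mathcal E$ is discrete, and hence countable. A nonempty countable connected subset of $\mathbb R^n$ is a single point. By Theorem 1, every solution in $\mathcal X_\epsilon$ therefore converges to the goal or to a point of $\mathcal E$.

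*The basin of $\bar x$.* Suppose that a solution in $\mathcal X_\epsilon$ converges to $\bar x$. From some time $T$ on it stays in $\mathcal B$. There $\|y\|$ is nondecreasing by (3), and it tends to $0$. So $y=0$ at time $T$, that is, $x(T)\in\{\bar x\}\cup\sigma$. By uniqueness of solutions, $x(0)\in\{\bar x\}\cup\Gamma_{\bar x}$. This proves item 3.

*Conclusion.* An orbit is a $C^1$ curve, so it has measure zero when $n\ge2$. The initial conditions in $\mathcal X_\epsilon$ not attracted to the goal lie in the countable union
$$\bigcup_{\bar x\in\mathcal E}\big(\{\bar x\}\cup\Gamma_{\bar x}\big),$$
which also has measure zero. With the local exponential stability from Theorem 1, this proves item 2.

Every neighborhood of $\bar x$ meets the open set $\{b>\epsilon\}$, by (4). By item 2, it contains initial conditions in $\mathcal X_\epsilon$ whose solutions converge to $0\ne\bar x$. This proves item 1. ∎

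**Remark 1.** By (4), $\kappa$ vanishes along $L$ on one side of $\bar x$ and has slope $-k\lambda/(\epsilon'-\epsilon)$ on the other. It is therefore not differentiable at $\bar x$, and a proof by linearization has to pass through an auxiliary vector field. Lemma 2 avoids this step because it needs only the continuity of $\alpha$.

**Remark 2.** The condition $n\ge2$ is implicit in [5] and is necessary. For $n=1$ we have $\mathbf J_{\mathbf P}=0$, so Assumption 3 holds, but the robot cannot pass an obstacle.

## V. Illustrative Example

Let $\mathcal X$ be the complement of the open ball with center $c$ and radius $a$, where $\|c\|>a+\epsilon$. Then
$$\mathbf P(x)=c+a\,\frac{x-c}{\|x-c\|},$$
and the only undesired equilibrium is $\bar x=(\|c\|+a+\epsilon)\,c/\|c\|$. Assumption 3 holds because
$$\mathbf J_{\mathbf P}(\bar x)=\frac{a}{a+\epsilon}\big(\mathbf I_n-\bar\eta\bar\eta^\top\big),\qquad\|\mathbf P(\bar x)\|=\|c\|+a>a.$$
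The derivative in (3) is explicit:
$$y^\top\kappa(x)=k\Big(\frac{\phi(x)\,s(x)_+}{\|x-c\|}-1\Big)\|y\|^2.$$
The factor in parentheses equals $\|c\|/(a+\epsilon)>0$ at $\bar x$. By Theorem 2, a solution in $\mathcal X_\epsilon$ fails to converge to the goal exactly when it starts on the half-line $\{\theta\bar x:\theta\ge1\}$. This agrees with the picture in [4].

## VI. Conclusion

We have reproved the convergence theorem of [5] under its original hypotheses. The curvature condition is precisely the positivity of the matrix that governs the distance to the line through the goal and an undesired equilibrium. A trajectory can therefore converge to that equilibrium only along this line, and both instability and almost global convergence follow. The argument relies on the nominal velocity pointing straight at the goal. Extending it to other nominal controllers would require a substitute for the invariant line.
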